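\documentclass{llncs}
\usepackage{amsmath,amssymb}
\def\D{{\cal D}}
\def\E{{\bf E}}
\def\logit{{\rm logit}\,}
\def\Nnd{N_{\rm nd}}
\def\Ndet{N_{\rm det}}

\begin{document}
\pagestyle{headings}

\title{The Number of States Needed to Smooth a Probabilistic Automaton}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An estimated distribution over strings usually has to be smoothed before
it is accurate under the KL-divergence. For probabilistic deterministic
automata with distinguishable states, Palmer and Goldberg did this with a
small sample, at the price of a hypothesis that mixes exponentially many
automata. We ask how many states the smoothed hypothesis really needs.
With $k$ letters, $m$ sample strings and expected string length up to $T$,
the answer is $(T/m)^{(k-1)/2}$, up to factors that for fixed $k$ are
polynomial in $\log T$ and the other parameters. If the hypothesis must be
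deterministic, the answer for small samples rises to $T^{k/2}$, but this
penalty disappears once $m\ge T^{1/(k-1)}$. The lower bounds are
unconditional, and they are specific to finite automata: a hypothesis with
$k$ counters can be computed in polynomial time from a number of strings
proportional to $\log T$, which is optimal.
\end{abstract}

{\bf keywords.} smoothing, KL-divergence, probabilistic automata,
finite-memory prediction

\section{Introduction}

One way to classify strings is to fit a probabilistic automaton to each
label class and combine the fitted models by Bayes' rule. Palmer and
Goldberg~\cite{PG06} showed that estimates with small $L_1$ error then give
a nearly optimal misclassification rate, and that estimates with small
KL-divergence give nearly optimal negative log-likelihood. The second kind
of estimate is harder to obtain, since it must give adequate probability
to strings unlike anything in the sample.

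The usual targets are probabilistic deterministic finite automata (PDFAs)
whose states are distinguishable in the sense of Ron et al.~\cite{RST}.
Clark and Thollard~\cite{CT} learn these under the KL-divergence with a
small automaton as hypothesis. Their sample size is polynomial in a bound
$T$ on the expected length of the output, and this remains so in later
refinements~\cite{CG,BCG}. Under the $L_1$ distance the sample size need
not depend on $T$~\cite{PG05}. By smoothing an $L_1$ estimate, Palmer and
Goldberg~\cite{PG06} obtain a KL guarantee from a sample polynomial in the
number of bits of the target's probabilities, although $T$ may be
exponential in that number. As they point out, their hypothesis is a
mixture of exponentially many automata.

So one method has a large sample and a small hypothesis, and the other has
a small sample and a large hypothesis. We ask whether this exchange is
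forced, and at what rate it takes place. Let the alphabet have $k$ letters
and put $d=k-1$. Let $\Nnd(m)$ be the least number of hypothesis states
with which the class can be learned from $m$ strings, and let $\Ndet(m)$
be the same quantity for deterministic hypotheses. Ignoring factors
polynomial in $\log T$ and the remaining parameters, we prove that
\[
\Nnd(m)\approx (T/m)^{d/2}
\]
and
\[
\Big(\frac Tm\Big)^{d/2}+\frac{T^{(d+1)/2}}{m^{d+1/2}}+\frac Tm
\ \lesssim\ \Ndet(m)\ \lesssim\
\Big(\frac Tm\Big)^{d/2}+\frac{T^{(d+1)/2}}{m^{d}} .
\]
It follows that the exponential size in~\cite{PG06} cannot be avoided by
any automaton, even for targets with two states. If distinguishability is
dropped, the exponent $d/2$ in the first formula becomes $(n-1)d/2$ for
targets with $n$ states.

The bounds on $\Ndet$ agree in three cases. For a binary alphabet they
give $T/m$ at every sample size. For samples polynomial in $\log T$ they
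give $T^{k/2}$, so determinism costs a factor $\sqrt T$. For
$m\ge T^{1/d}$ they give $(T/m)^{d/2}$, so determinism costs nothing. In
the remaining range they differ by a factor of at most $\sqrt m$, which we
have not been able to remove.

These results are related to estimation with finite memory. Hellman and
Cover~\cite{HC} found the memory needed to test between two sources.
Leighton and Rivest~\cite{LR} showed that the best mean squared error for
estimating the bias of a coin with $N$ states is $\Theta(1/N)$, and Berg
et al.~\cite{BOS} achieved this deterministically. Meron and
Feder~\cite{MF} study log loss on individual sequences. These works measure
performance in the long run, and the last three treat binary inputs. Here
the loss suffered on the way to a good estimate also counts, and larger
alphabets behave differently. A machine that stores its estimate while
refining it needs too many states. Ours instead finds the least
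significant digits first, an order familiar from phase
estimation~\cite{Kitaev}, and makes room by erasing digits that it can
measure again later.

Finally, we show that the inefficiency in~\cite{PG06} is a matter of
representation. The same class can be learned under the KL-divergence in
polynomial time, with the polynomial dependence of~\cite{CT} on $T$
replaced by a single factor $\log T$ in the sample size, if the hypothesis
may count the letters it has produced.

\subsection{Notation and Terminology}

The alphabet $\Sigma$ has $k=d+1\ge2$ letters. Logarithms are natural, and
$I(D\|D')=\sum_xD(x)\log(D(x)/D'(x))$ is the KL-divergence. Powers of two
may have negative exponents.

A {\em probabilistic finite automaton} (PFA) has a finite set of states
and an initial distribution on them. In each state it makes a random
choice, either to stop, or to output a letter and move to a next state. We
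require that it stop with probability one. It is a PDFA if there is a
single initial state and the next state is determined by the current state
and the letter. A mixture of automata is a PFA whose size is the sum of
their sizes.

If a PDFA generates $D$, we write $D_i$ for the distribution of its output
when started in state $i$. As in~\cite{RST,CT}, the automaton is
{\em $\mu$-distinguishable} if $\max_x|D_i(x)-D_j(x)|\ge\mu$ for all
states $i\ne j$. Here $x$ ranges over complete output strings. Our upper
bounds for this class do not cover the weaker notion, based on prefixes,
considered in~\cite{BCG}.

\subsection{Learning Framework}

Let $n\ge2$ and $T\ge4$ be integers, and let $0<\mu\le1/2$ and
$0<\epsilon\le1$. The class $\D$ consists of the distributions generated
by $\mu$-distinguishable PDFAs with at most $n$ states and expected output
length at most $T$ from every state. If $D\in\D$ then every $D_i$ is in
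$\D$.

\begin{definition}
A learner {\em succeeds} on $D$ if, given $m$ independent strings from
$D$, it returns with probability at least $3/4$ a distribution $H$ with
$I(D\|H)\le\epsilon$. We write $\Nnd(m)$ for the least $N$ such that some
learner succeeds on all of $\D$ and always returns a PFA with at most $N$
states. We define $\Ndet(m)$ in the same way with PDFAs.
\end{definition}

\begin{definition}
A distribution $U$ is an {\em $R$-fallback} if $I(D\|U)\le R$ for all
$D\in\D$.
\end{definition}

Unless stated otherwise, the positive constants $c$ and $C$, and those in
$O(\cdot)$, depend only on $k$ and may change from line to line. We write
$A\lesssim B$ if $A/B$ is bounded by a polynomial in $n$, $1/\mu$,
$1/\epsilon$ and $\log T$, the polynomial depending only on $k$. We write
$A\approx B$ if $A\lesssim B\lesssim A$.

\section{Results}

A sample of size $m$ may miss a part of the target that is entered with
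probability about $1/m$. On that part the hypothesis can afford a
divergence of about $\epsilon m$, so it needs a fallback with
$R$ about $\epsilon m$. Section~\ref{upper} constructs small fallbacks, and
Section~\ref{lower} gives lower bounds. Section~\ref{pac} derives the
bounds on $\Nnd$ and $\Ndet$, and Section~\ref{counters} gives the
efficient algorithm.

\subsection{Bounds on the Size of a Fallback}
\label{upper}

We begin by showing that distinguishability leaves only one way to produce
a long string.

\begin{lemma}\label{template}
For each $D\in\D$ there are a distribution $p$ on $\Sigma$ and a random
word $\tau$ over $\Sigma\cup\{*\}$ with the following properties.
Replacing each star by an independent letter from $p$ gives a string $x$
with distribution $D$, and $D(x)\le\prod_{t:\tau_t=*}p(x_t)$. If $K$ is
the number of unstarred positions, then for all integers $j\ge0$,
\[
\Pr[K\ge j(n+1)]\le(1-\mu)^j,\qquad \Pr[\,|x|\ge2jT\,]\le2^{-j}.
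\]
In particular $\E K\le(n+1)/\mu$ and $\E|x|^2=O(T^2)$.
\end{lemma}

\begin{proof}
Call state $i$ {\em heavy} if $D_i(w)\ge\mu$ for some $w$, and
{\em light} otherwise. Deleting a cycle from a path cannot lower its
probability, so we may take $|w|<n$. Two light states are not
$\mu$-distinguishable, so there is at most one.

Form $\tau$ by starring each letter produced on a self-loop of the light
state. Let $p$ be the distribution of the letter given that such a loop is
taken, or any distribution if there is no such loop. Given $\tau$, the
starred letters are independent with distribution $p$. The bound on $D(x)$
follows by discarding the other factors in the probability of the unique
path of $x$.

From the light state, the automaton either stops or reaches a heavy state
with its first unstarred letter. So from any state there is probability at
least $\mu$ of stopping after at most $n$ more unstarred letters. By
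Markov's inequality there is also probability at least $1/2$ of stopping
after fewer than $2T$ more letters. Iterating gives the tail bounds.
\qed
\end{proof}

A {\em predictor} gives a distribution $q_t$ for the $t$th letter as a
function of the earlier letters. It defines a distribution $U$ that at
each step stops with probability $1/T$ and otherwise draws a letter from
$q_t$. If a deterministic machine with $N$ states computes the predictor,
then $U$ is a PDFA with $N$ states. Since $-\log(1-1/T)\le2/T$,
Lemma~\ref{template} gives
\begin{equation}\label{loss}
I(D\|U)\le\log T+2+\E\sum_{t:\tau_t=*}I(p\|q_t)
+\E\sum_{t:\tau_t\ne*}\log\frac1{q_t(x_t)}.
\end{equation}

We use the following coordinates for $p$. A {\em base letter} is a letter
$b$ with $p(b)\ge\frac12\max_ap(a)$. For each of the $d$ letters $a\ne b$
put $y_a=\sqrt{p(a)/p(b)}\in[0,2]$. A {\em bracket of width $g$}, where
$g\le2$ is a power of two, is an interval $[u,u+g]\subseteq[0,2]$ with $u$
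a multiple of $g/4$. There are $O(1/g)$ of them.

Given $b$ and a bracket for each $a\ne b$, with width $g_a$ and right
endpoint $w_a$, we predict $q(b)=1/W$ and $q(a)=w_a^2/W$, where
$W=1+\sum w_a^2$. Suppose that each bracket contains its $y_a$, and put
$Y=1+\sum y_a^2$. Using $\log z\le z-1$ twice,
\begin{equation}\label{bracket}
I(p\|q)=\log\frac WY+\frac2Y\sum_ay_a^2\log\frac{y_a}{w_a}
\le\frac1Y\sum_a\frac{(w_a-y_a)^2(w_a+2y_a)}{w_a}\le3\sum_ag_a^2.
\end{equation}

For the rest of this section let $1\le R\le T$, and let $g_0$ be the
largest power of two not exceeding $\sqrt{R/T}$. No bracket will be
narrower than $g_0$, so every prediction gives every letter probability at
least $1/(16kT)$.

\begin{theorem}\label{upnd}
There is a PFA with $O((T/R)^{d/2})$ states that is an $R'$-fallback for
some $R'\lesssim R$.
\end{theorem}

\begin{proof}
Each choice of $b$ and of $d$ brackets of width $g_0$ gives a one-state
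automaton. Take the uniform mixture of these $O(g_0^{-d})$ automata.
By~(\ref{loss}) and~(\ref{bracket}), one component has divergence
$O(g_0^2T+(1+\E K)\log T)\lesssim R$ from $D$. Its weight in the mixture
adds $O(\log T)$.
\qed
\end{proof}

A deterministic automaton has to measure $p$, and its input is its only
source of randomness. Put
\[
K_0=(n+1)\lceil4\mu^{-1}\log T\rceil,\qquad
L=K_0\log(kT^6)+6\log T,
\]
so that $L\lesssim1$.

\begin{lemma}\label{refine}
Fix letters $a\ne b$ and a width $g\ge2g_0$. There is a deterministic
procedure with $\lesssim g^{-2}$ states in total, which can be started
from any bracket of width $g$ and remembers that bracket while it runs,
with the following property. Suppose that the input letters are
independent with distribution $p$, that $b$ is a base letter, and that the
bracket contains $y_a$. Then with probability $1-O(e^{-L})$ the procedure
halts after $\lesssim g^{-2}$ letters with a bracket of width $g/2$
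containing $y_a$.
\end{lemma}

\begin{proof}
Let $\eta=g/8$. We first construct a test that compares $y_a$ with a
threshold $u\in[\eta,2]$. The test ignores letters other than $a$ and $b$.
Each remaining letter is $a$ with probability $z=y_a^2/(1+y_a^2)$, and the
threshold corresponds to $v=u^2/(1+u^2)\le4/5$.

Order the words in $\{a,b\}^s$ lexicographically with $b<a$, where
$s=\lceil(4/v)\log(100/\eta)\rceil\lesssim u^{-2}$. When $z=v$, each word
has probability at most $(1-v/4)^s\le\eta/100$. So there is a word $w$
such that the probability $\phi(z)$ of reading a word $\ge w$ satisfies
$|\phi(v)-1/2|\le\eta/100$. Comparing the input with $w$ takes $O(s)$
states and gives a coin of bias $\phi(z)$.

This event is preserved when a $b$ is changed to an $a$. The
Moore--Shannon inequality~\cite{MS} for such increasing events states that
$z(1-z)\phi'(z)\ge\phi(z)(1-\phi(z))$; it also follows from Russo's
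formula and the Efron--Stein inequality. Writing
$\logit z=\log(z/(1-z))$, it says that $\logit\phi(z)$ grows at least as
fast as $\logit z=2\log y_a$. If $|y_a-u|\ge\eta$ then
$2|\log(y_a/u)|\ge\eta/u$, while $|\logit\phi(v)|\le\eta/(2u)$. In that
case $\logit\phi(z)$ has the sign of $y_a-u$ and absolute value at least
$\eta/(2u)$.

Toss the coin until the number of heads minus the number of tails reaches
$M$ or $-M$, where $M=\lceil2Lu/\eta\rceil$, and answer ``above'' or
``below'' accordingly. By the gambler's ruin formula, if $|y_a-u|\ge\eta$
the answer is wrong with probability at most $e^{-L}$. For any bias and
any starting position the expected number of tosses is $O(M^2)$, so
$O(LM^2)$ tosses suffice with probability $1-e^{-L}$. Since
$p(b)\ge1/(2k)$, a Chernoff bound shows that these use
$O(LM^2s)\lesssim\eta^{-2}$ input letters with probability $1-e^{-L}$. The
test has $O(Ms)\lesssim1/(u\eta)$ states.

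Given the bracket $[u_0,u_0+g]$, test the thresholds
$u_0+\eta,\ldots,u_0+7\eta$ in order. Let $u$ be the first for which the
answer is ``below'', or $u_0+g$ if there is none. If no test fails, then
$y_a\in[u-2\eta,u+\eta]\cap[0,2]$, which lies in a bracket of width
$4\eta=g/2$. Each threshold $j\eta$ is used by at most four brackets, so
the total number of states is
$\lesssim\sum_{j\le2/\eta}1/(j\eta^2)\lesssim g^{-2}$.
\qed
\end{proof}

We call one run of this procedure a {\em refinement}. Refining all $d$
brackets down to width $g_0$ would take about $g_0^{-(d+1)}$ states. The
next construction saves states by leaving a gap of about
$\frac12\log_2R$ binary digits in each stored coordinate. The gap starts
at the least significant end and moves upwards until it vanishes.

\begin{theorem}\label{updet}
There is a PDFA with $\lesssim(T/R)^{d/2}+T^{(d+1)/2}/R^d$ states that is
an $R'$-fallback for some $R'\lesssim R$.
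\end{theorem}

\begin{proof}
Let $\rho$ be the largest power of two not exceeding $\sqrt R$, and let
$h(g)=\min\{2,\rho g\}$. We describe a predictor, supposing at first that
its input consists of independent letters from an arbitrary $p$. After
Stage 0 it always predicts from its current brackets.

{\em Stage 0.} Count the first $\lceil CL\rceil$ letters, predicting
uniformly, and let $b$ be the most frequent. By Hoeffding's inequality $b$
is a base letter with probability at least $1-e^{-L}$. Set every bracket
to $[0,2]$.

{\em Stage 1.} Refine the $d$ brackets in rotation until all have width
$h(g_0)$.

{\em Stage 2.} There is one round for each $g=g_0,2g_0,\ldots,1$. In round
$g$, do the following for each $a\ne b$ in turn.
\begin{enumerate}
\item Reset the bracket of $a$ to $[0,2]$, and refine it repeatedly to
obtain a bracket $[u,u+g]$.
\item If $g=g_0$, define $Y_a=u$, so that $y_a\in[Y_a,Y_a+g_0]$. If
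$g>g_0$, the previous round has stored $Y_a\bmod4g$. Since
$Y_a\in[u-g_0,u+g]$, this residue and $u$ determine $Y_a$.
\item For this coordinate, keep only $Y_a\bmod8g$ and a bracket of width
$h(g)$ containing $[u,u+g]$.
\end{enumerate}
Steps 2 and 3 are part of the transition that ends step 1, so $Y_a$ is not
stored separately. If an earlier failure has made the data inconsistent,
the transition is arbitrary.

{\em Stage 3.} After the last round, the residues are the numbers $Y_a$
themselves. Predict from the brackets $[Y_a,Y_a+g_0]$ from then on.

We count the states. Stage 0 and the control information need
$\lesssim1$ values. In round $g$ the machine holds $d$ residues with
$O(g/g_0)$ values each, $d-1$ idle brackets with $O(1/h(g))$ values each,
and the state of one refinement. The number of states in this round is
therefore
\begin{equation}\label{count}
\lesssim(g/g_0)^d\,h(g)^{-(d-1)}\,g^{-2}.
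\end{equation}
If $\rho g\le2$ or $d=1$, this expression equals
\[
g_0^{-d}\rho^{-(d-1)}g^{-1}\le g_0^{-(d+1)}\rho^{-(d-1)}
=O(T^{(d+1)/2}/R^d).
\]
Otherwise it is at most $g_0^{-d}g^{d-2}\le g_0^{-d}=O((T/R)^{d/2})$.
Stage 1 has $\lesssim h(g_0)^{-(d+1)}$ states, which is
within~(\ref{count}) for $g=g_0$. Stage 3 has $O(g_0^{-d})$.

Next we bound the loss. There are $O(\log^2T)$ refinements; suppose that
they and Stage 0 all succeed. A refinement from width $g'$ lasts
$\lesssim g'^{-2}$ steps, and while it runs every bracket has width at
most $\rho g'$. By~(\ref{bracket}) it contributes $\lesssim\rho^2\le R$ to
$\sum_tI(p\|q_t)$. Hence there is $R_1\lesssim R$ such that, except with
probability $O(e^{-L}\log^2T)$,
\begin{equation}\label{iid}
\sum_{t\le s}I(p\|q_t)\le R_1+3dRs/T\qquad\mbox{for all }s.
\end{equation}

It remains to allow for the unstarred letters. Take $D\in\D$, with $p$ and
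$\tau$ as in Lemma~\ref{template}, and let
$p'(a)=(1-T^{-6})p(a)+T^{-6}/k$. Except with probability $O(T^{-4})$ we
have $K\le K_0$ and $|\tau|\le2T\lceil4\log_2T\rceil$. Fix such a $\tau$.
Filling its stars from $p'$ is the same as drawing $|\tau|$ independent
letters from $p'$ and conditioning on an event of probability at least
$(kT^6)^{-K_0}$. By the choice of $L$, inequality~(\ref{iid}) for $p'$ and
$s=|\tau|$ then fails with probability $O(T^{-4})$. Filling the stars from
$p$ instead changes this probability by at most $|\tau|T^{-6}=O(T^{-4})$.

Since $q_t\ge1/(16kT)$, we have $I(p\|q_t)\le I(p'\|q_t)+O(T^{-5})$, and
every summand in~(\ref{loss}) is $O(\log T)$. So the first sum
in~(\ref{loss}) is at most $R_1+3dR|x|/T+O(1)$ outside an event of
probability $O(T^{-4})$. That event contributes $O(1)$ to the expectation,
by Cauchy--Schwarz and $\E|x|^2=O(T^2)$. The second sum has expectation
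$O(\E K\log T)\lesssim1$. Thus $I(D\|U)\lesssim R$.
\qed
\end{proof}

\subsection{Lower Bounds}
\label{lower}

All our lower bounds come from one family of targets, in which a rare
branch produces long strings. Such branches are the reason that a length
bound is needed in~\cite{CT}. Han et al.~\cite{HJW} use a related
embedding to reduce universal coding to prediction.

\begin{example}\label{hard}
Let $P$ be the set of distributions on $\Sigma$ whose first $d$
probabilities lie in $[1/(2k),1/k]$. We regard $P$ as a cube in
${\bf R}^d$, with the maximum norm $|\cdot|$. For
$p=(p_1,\ldots,p_r)\in P^r$, let $G_p$ be generated by a cycle of $r$
states. State $j$ stops with probability $1/T$, and otherwise outputs a
letter from $p_j$ and moves on.

Let $\alpha$ be the largest power of two not exceeding $1/(8m)$. The
target $D^p$ has one more state, its initial state. This stops with
probability $1-\alpha$, and otherwise outputs a fixed letter $a_0$ and
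enters the cycle. Expected lengths are at most $T$. If $r=1$ then
$D^p\in\D$, since its two states give the empty string probability at
least $7/8$ and at most $1/4$ respectively.

Suppose that a learner succeeds on every $D^p$. With probability at least
$7/8$ its sample consists of $m$ empty strings. Its output on that sample
is therefore within $\epsilon$ of $D^p$ with probability at least $5/8$,
for each $p$. By averaging, some fixed output $H$ satisfies
$I(D^p\|H)\le\epsilon$ on a set of at least half the volume of $P^r$. Call
these points $p$ {\em good}.

Let $U$ be the distribution of the rest of the string under $H$, given
that the first letter is $a_0$. If $H$ is a PFA or PDFA with $N$ states,
then so is $U$. The chain rule gives $\alpha I(G_p\|U)\le I(D^p\|H)$, so
\begin{equation}\label{good}
I(G_p\|U)\le R\quad\mbox{for all good }p,\qquad
\mbox{where }R=\max\{1,16\epsilon m\}.
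\end{equation}
\end{example}

The first bound combines two ideas from source coding: cutting the output
of a finite-state source into pieces~\cite{PWZ}, and bounding redundancy
by mutual information~\cite{DMPW}.

\begin{theorem}\label{lownd}
A PFA $U$ satisfying~(\ref{good}) has $N\ge(cT/(rR))^{rd/2}$ states. If
$r=1$ and any distribution $U$ satisfies~(\ref{good}), then
$R\ge\frac d2\log T-C$.
\end{theorem}

\begin{proof}
Let $s\le T$ be a positive multiple of $r$. A {\em block} is the result of
$s$ steps: either $s$ letters, or fewer letters followed by stopping. A
string from $G_p$ is a sequence of independent blocks with a common
distribution $B_p$, up to the first block that stops. The expected number
of blocks is at least $T/s$.

Draw $p$ uniformly from the good set, so that its differential entropy is
at least $-Cr$. The number $\lambda$ of letters in a block is independent
of $p$. Given $\lambda$, letter frequencies estimate each of the $rd$
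coordinates of $p$ with mean squared error at most
$1/(\lfloor\lambda/r\rfloor+1)\le r/(\lambda+1)$. Gaussians maximize
entropy for a given variance, so the entropy of $p$ given the block is at
most $\frac{rd}2\E\log(2\pi er/(\lambda+1))$. For $t\le s$ we have
$\Pr[\lambda+1\le t]\le t/T\le t/s$, whence
$\E\log(\lambda+1)\ge\log s-1$. For any distribution $Q$ on blocks,
$\E_pI(B_p\|Q)$ is at least the mutual information between $p$ and the
block. Therefore
\begin{equation}\label{info}
\E_p\,I(B_p\|Q)\ge\frac{rd}2\log\frac sr-Cr.
\end{equation}
The second claim follows by taking $s=T$ and letting $Q$ be the
distribution of the first block under $U$.

For the first claim we may assume $T\ge rR$. Take
$s=r\lfloor T/(rR)\rfloor$, so that $T/(2R)\le s\le T/R$. Let $Q$ be the
average, over the $N$ states of $U$, of the distribution of the block
produced from that state. From any state, block $w$ has probability at
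most $NQ(w)$. So $U(x)\le\prod_jNQ(w_j)$, where the $w_j$ are the blocks
of $x$. By Wald's identity, $I(G_p\|U)$ is at least $I(B_p\|Q)-\log N$
times the expected number of blocks. That number is at least $R$, so
$I(B_p\|Q)\le\log N+1$ for every good $p$. Now apply~(\ref{info}).
\qed
\end{proof}

For deterministic automata we show in addition that many states must make
nearly the same prediction. The first term below comes from a local
version of the argument of~\cite{HC}. The second is the bound
of~\cite{LR}, adapted to a finite lifetime.

\begin{theorem}\label{lowdet}
A PDFA $U$ satisfying~(\ref{good}) with $r=1$ has
\[
N\ge c\left(\frac{T^{(d+1)/2}}{R^{d+1/2}}+\frac TR\right)
\]
states.
\end{theorem}

\begin{proof}
Put $g=7\sqrt{R/T}$. We may assume that $g$ is below a small constant,
since otherwise both terms are bounded. Complete the transition function
of $U$ arbitrarily and discard unreachable states. Let $q_i$ be the
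distribution of the letter output by state $i$, given that it does not
stop.

Feed $U$ a string from $G_p$, and let $\pi_p$ be the distribution of the
state in which it ends. The expected number of letters read in state $i$
is $(T-1)\pi_p(i)$. By the chain rule and Pinsker's inequality,
\begin{equation}\label{mse}
\sum_i\pi_p(i)\,|q_i-p|^2\le R/T\qquad\mbox{for good }p.
\end{equation}
Call good points $p,p'$ {\em partners} if $g\le|p-p'|\le32g$. For
partners, (\ref{mse}) shows that the set $A=\{i:|q_i-p|<g/2\}$ satisfies
\begin{equation}\label{separate}
\pi_p(A)\ge0.9,\qquad\pi_{p'}(A)\le0.1.
\end{equation}
Tile $P$ by equal cubes with side between $16g$ and $32g$. In a cube that
is at least one quarter good, every good point has a partner. The other
cubes contain good points of total volume at most a quarter of $P$, so the
points with partners fill at least a quarter of $P$.

The distribution $\pi_p$ is stationary for the irreducible chain that
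returns to the initial state with probability $1/T$, and otherwise follows
a letter drawn from $p$. By the Markov chain tree theorem~\cite{AT},
$\pi_p(i)$ is proportional to the total weight of the spanning trees
directed towards $i$. Such a tree chooses one outgoing edge, either a
letter or a restart, at each state other than $i$. Its weight is the
product of the probabilities of these edges. The same holds if the letter
distribution depends on the state.

{\em The first term.} Let $p,p'$ be partners. Put $h=C_1g\sqrt R$, with
$C_1\ge64$ a large constant, and $S=\{i:|q_i-p|\le h\}$. Consider a hybrid
source that draws letters from $p'$ while $U$ is in $S$, and from $p$
otherwise. Let $\tilde\pi$ be the resulting distribution of the final
state. States outside $S$ have $|q_i-p'|\ge h/2$, so by~(\ref{mse}) the
divergence from $G_{p'}$ to the hybrid source is
\[
(T-1)(1-\pi_{p'}(S))\,I(p'\|p)\le\frac{4R}{h^2}\cdot Cg^2\le\frac1{50}.
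\]
Pinsker's inequality and~(\ref{separate}) give $\tilde\pi(A)\le0.2$.

On the other hand, passing from $G_p$ to the hybrid changes at most $|S|$
edge probabilities in each tree. Every letter has probability at least
$1/(2k)$, so each changes by a factor between $e^{-Cg}$ and $e^{Cg}$.
Hence $\tilde\pi(A)\ge0.9\,e^{-2Cg|S|}$, and so $|S|\ge c/g$.

Integrate this inequality over the points $p$ with partners. A given state
lies in $S$ for a set of $p$ of volume at most $(2h)^d$. Thus
$N\ge c/(gh^d)\ge cT^{(d+1)/2}/R^{d+1/2}$.

{\em The second term.} Choose a segment across $P$, parallel to the first
axis, that is at least half good, and parametrize it by its first
coordinate $\theta$. The tiling argument in one dimension gives $c/g$
non-overlapping intervals whose endpoints are partners.

Draw a rooted tree with probability proportional to its weight. Let
$\psi(\theta)$ be the logarithm of its weight, $Z(\theta)$ the total
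weight, and $F(\theta)={\rm Var}\,\psi'(\theta)$. We have
$|\psi'|,|\psi''|\le CN$, and
\[
(\log Z)'=\E\psi',\qquad(\log Z)''=F+\E\psi''.
\]
So $\int F\le CN$ over the segment. For any set $A$ of states,
$d\pi_\theta(A)/d\theta$ is the covariance of $\psi'$ with the indicator
that the root is in $A$, and is at most $\sqrt F$ in absolute value.
By~(\ref{separate}), $\int\sqrt F\ge0.8$ over each of our intervals. By
Cauchy--Schwarz, $\int F\ge c/g$ over each. Summing gives
$N\ge c/g^2\ge cT/R$.
\qed
\end{proof}

\subsection{Learning with small automata in the PAC sense}
\label{pac}

The next lemma turns a fallback into a learner. The algorithm is
essentially that of Clark and Thollard~\cite{CT}, with the fallback in
place of their ground state. We give the proof because we need a sample
size linear in $R$. Its constants are absolute.

\begin{lemma}\label{learner}
Let $U$ be an $R$-fallback with $R\ge1$. There is an algorithm that takes
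\[
{\rm poly}(n,k,1/\mu,1/\epsilon,\log(1/\delta))\cdot(R+\log T)
\]
strings from any $D\in\D$, and with probability at least $1-\delta$
returns $H$ with $I(D\|H)\le\epsilon$. The hypothesis $H$ is a
deterministic automaton with at most $n$ states, some of whose transitions
pass control to $U$. The time to construct it is polynomial in the number
and total length of the sample strings.
\end{lemma}

\begin{proof}
Let $\xi=\epsilon/(2nkR)$ and
$M=\lceil C\mu^{-2}\log(nk/\delta)\rceil$. We first build a graph whose
nodes stand for distinct target states and whose edges are target
transitions. Each node stores $M$ strings generated from its state.
Initially there is only the initial node. A string {\em exits} at a pair
(node, letter) if this is the first place where its path lacks an edge.

In each round, draw $\lceil2M/\xi\rceil$ new strings. If no pair is the
exit of at least $M$ of them, stop. Otherwise take the first such pair,
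and the suffixes after the exit of the first $M$ strings that exit there.
These are independent draws from $D_j$, where $j$ is the target state
reached. If their empirical distribution is within $\mu/2$, in the maximum
norm, of the one stored at some node, direct the edge to that node.
Otherwise direct it to a new node. There are at most $nk+1$ rounds, since
we may give up if more than $n$ nodes are called for.

The Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Massart}, applied to an
enumeration of $\Sigma^*$, shows that each empirical distribution has
error less than $\mu/4$ except with probability $2e^{-cM\mu^2}$. So we may
assume that all decisions are correct. By Chernoff bounds we may also
assume that in every round, pairs with exit probability at least $\xi$
receive at least $M$ strings, and pairs with exit probability at most
$\xi/6$ do not. These assumptions fail with total probability at most
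$\delta/2$. In the final graph, a string exits with probability at most
$nk\xi$, and it visits each node $i$ before exiting with probability
$\beta_i\ge\xi/6$.

Next we estimate the distribution $p_i$ of the $k+1$ outcomes at node $i$,
using $m'\ge C\xi^{-1}\log(n/\delta)$ new strings. Let $W_i$ be the
expected number of visits that one string makes to $i$ before exiting.
Given that there is a visit, the number of visits is geometric with mean
$W_i/\beta_i$, and is at least half its mean with probability at least
$1/2$. By a Chernoff bound and Markov's inequality, with probability at
least $1-\delta/4$ every node $i$ receives between $m'W_i/8$ and
$V=8m'(T+1)/\delta$ visits in all.

The outcomes at successive visits to a node are independent. Put
$\lambda=\log(8n(k+1)V/\delta)$. By Bernstein's inequality and a union
bound, the following holds with probability at least $1-\delta/4$, for all
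nodes and all $t\le V$: an outcome of probability $z$ occurs $\nu$ times
in the first $t$ visits, where $|\nu-tz|\le\sqrt{2tz\lambda}+\lambda$.
With $t$ the observed number of visits, estimate $z$ by
$(\nu+3\lambda)/t'$, where $t'=t+3\lambda(k+1)$. Then
\[
\nu+3\lambda\ge tz/2+\lambda,\qquad
|\nu+3\lambda-t'z|\le\sqrt{2tz\lambda}+7k\lambda.
\]
The KL-divergence is at most the $\chi^2$-divergence, so the estimate
$\hat p_i$ has $I(p_i\|\hat p_i)\le Ck^3\lambda/t$. Hence
\begin{equation}\label{estimate}
W_i\,I(p_i\|\hat p_i)\le Ck^3\lambda/m'.
\end{equation}

Let $H$ follow the graph with probabilities $\hat p_i$, and continue with
$U$ after an exit. By the chain rule,
\[
I(D\|H)\le\sum_iW_i\,I(p_i\|\hat p_i)+nk\xi R
\le Cnk^3\lambda/m'+\epsilon/2 .
\]
This is at most $\epsilon$ for an $m'$ of the stated size.
\qed
\end{proof}

\begin{corollary}\label{main}
There is $\Lambda\lesssim1$ such that for $\Lambda\le m\le\Lambda T$ we
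have $\Nnd(m)\approx(T/m)^{d/2}$ and
\[
\Big(\frac Tm\Big)^{d/2}+\frac{T^{(d+1)/2}}{m^{d+1/2}}+\frac Tm
\ \lesssim\ \Ndet(m)\ \lesssim\
\Big(\frac Tm\Big)^{d/2}+\frac{T^{(d+1)/2}}{m^{d}} .
\]
The lower bounds hold for every $m\ge1$. Moreover
\[
\min_m\,(m+\Nnd(m))\approx T^{\frac{k-1}{k+1}},\qquad
\min_m\,(m+\Ndet(m))\approx T^{\max\{\frac12,\frac{k-1}{k+1}\}}.
\]
\end{corollary}

\begin{proof}
For the upper bounds, apply Theorems~\ref{upnd} and~\ref{updet} with
$R=m/\Lambda$, and then Lemma~\ref{learner}. For the lower bounds, apply
Theorems~\ref{lownd} and~\ref{lowdet} with $r=1$ and $R\le16m$.

For the minima, the lower bounds give $m+\Nnd(m)\ge cT^{d/(d+2)}$ and
$m+\Ndet(m)\ge c\sqrt T$. Taking $m$ about $\Lambda T^{d/(d+2)}$ attains
the first. When $d\ge2$ this also works for deterministic hypotheses,
because $d/(d+2)\ge1/d$. When $d=1$, take $m$ about $\Lambda\sqrt T$ in
the deterministic case.
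\qed
\end{proof}

We now return to the setting of~\cite{PG06}, in which the target has
probabilities of limited precision.

\begin{corollary}\label{bits}
Suppose that a learner returns PFAs with at most $N$ states, and succeeds
with $m$ strings on all $1/2$-distinguishable two-state PDFAs whose
probabilities are multiples of $2^{-\ell}$. Then
$N\ge c(2^{\ell/2}/m)^{d/2}$.
\end{corollary}

\begin{proof}
Take $T=2^{\lfloor\ell/2\rfloor}$; we may assume $m\le T/16$. In
Example~\ref{hard}, round the first $d$ coordinates of $p$ down to
multiples of $1/T$ before forming $G_p$. All probabilities are then
multiples of $T^{-2}$. In the proof of Theorem~\ref{lownd}, rounding adds
at most $T^{-2}$ to each mean squared error, which affects only the
constant.
\qed
\end{proof}

The smoothing method of~\cite{PG06} also applies to PDFAs that are not
distinguishable. For these the exponent grows with $n$.

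\begin{corollary}\label{general}
Fix $n$, $k$ and $\epsilon$, and let constants depend on all three.
Consider all PDFAs with at most $n$ states and expected length at most $T$
from every state. For $C\log T\le m\le T$, the least number of states of a
PFA hypothesis with which they can be learned from $m$ strings lies
between
\[
c\,(T/m)^{(n-1)d/2}\qquad\mbox{and}\qquad
C\,(T/m)^{(n-1)d/2}\log^{n-1}T.
\]
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{lownd} with $r=n-1$. For the upper bound,
let $R=m/C_1\ge\log T$ and $\xi=c_1/R$, where $c_1$ is a small constant
and $C_1$ is large in terms of $c_1$. Let $g_0$ be as in
Section~\ref{upper}.

Suppose first that the transition function is known. As in
Lemma~\ref{learner}, $O(1/\xi)$ strings suffice to divide the states into
{\em frequent} ones, visited with probability at least $\xi/6$, and
{\em rare} ones, visited with probability at most $\xi$. The initial state
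is frequent. Estimate the probabilities at frequent states as in that
lemma. At each rare state, allow any stopping probability $2^{-j}$ with
$1\le j\le\lceil\log_2T\rceil$, and any letter distribution given by
brackets of width $g_0$. Take the uniform mixture over these choices. It
has $O((g_0^{-d}\log T)^{n-1})$ states.

Let a rare state have stopping probability $\sigma$ and expected number of
visits $W$. Then $W\sigma\le\xi$ and $W\le\xi(T+1)$. Some allowed stopping
probability lies in $[\sigma/2,\sigma+1/T]$. With~(\ref{bracket}), this
gives a choice whose divergence per visit is $O(\sigma+R/T)$, and so
$O(\xi R)$ in total. The weight of the best component costs $O(\log T)$,
but only on strings that visit a rare state, since all components agree on
other strings. By~(\ref{estimate}), with probability at least $9/10$ the
mixture has divergence $O(\xi R+(\log T)/m)\le\epsilon/100$.

Now construct this hypothesis for each of the $J=O(1)$ possible transition
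functions. Given $H_1,\ldots,H_J$ and $m''$ new strings, the progressive
mixture rule~\cite{Yang} returns a convex combination $H$ with
$\E I(D\|H)\le\min_jI(D\|H_j)+(\log J)/(m''+1)$. Take $m''$ to be a large
constant and apply Markov's inequality.
\qed
\end{proof}

\subsection{Smoothing: from finite automata to counters}
\label{counters}

Corollary~\ref{bits} rules out small automata, but a distribution with no
small automaton may still be easy to describe and evaluate. Laplace's rule
is an example. It predicts letter $a$ with probability $(\nu_a+1)/(t+k)$,
where $\nu_a$ is the number of occurrences of $a$ among the $t$ letters so
far. By Lemma~\ref{template}, this rule is all the smoothing that $\D$
requires. In this section $k$ is not fixed.

\begin{theorem}\label{efficient}
The class $\D$ can be learned to KL-divergence $\epsilon$, with
probability $1-\delta$, from
${\rm poly}(n,k,1/\mu,1/\epsilon,\log(1/\delta))\cdot\log T$ strings, in
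time polynomial in their number and total length. The hypothesis is a PDFA
with at most $n$ states, some of whose transitions pass control to
Laplace's rule. For large $T$, every learner needs
$\Omega(\epsilon^{-1}\log T)$ strings, whatever its hypotheses.
\end{theorem}

\begin{proof}
Let $U$ be the distribution defined by Laplace's rule as predictor. For
any string $x$ with letter counts $\nu_a$, and any distribution $p'$ on
$\Sigma$,
\[
\prod_tq_t(x_t)=\binom{|x|+d}{d}^{-1}\frac{\prod_a\nu_a!}{|x|!}
\ge(|x|+1)^{-d}\prod_tp'(x_t).
\]
Take $p'(a)=(1-1/T)p(a)+1/(kT)$, with $p$ from Lemma~\ref{template}. Then
$D(x)\le e^{2|x|/T}(kT)^K\prod_tp'(x_t)$. Adding the cost of stopping and
taking expectations,
\[
I(D\|U)\le\log T+4+d\log(T+1)+\frac{n+1}\mu\log(kT).
\]
Now apply Lemma~\ref{learner}. The lower bound is the second claim of
Theorem~\ref{lownd}, with $R=\max\{1,16\epsilon m\}$.
\qed
\end{proof}

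\begin{corollary}
Distinguishable PDFAs whose probabilities are multiples of $2^{-\ell}$ can
be learned under the KL-divergence from a number of strings polynomial in
$n$, $k$, $\ell$, $1/\mu$, $1/\epsilon$ and $\log(1/\delta)$, in time
polynomial in the size of the sample. The hypothesis has polynomial size,
and the probability it gives to a string can be computed in polynomial
time.
\end{corollary}

Indeed, from any state such an automaton stops within $n$ steps with
probability at least $2^{-n\ell}$, so we may take $T=n2^{n\ell}$. Applying
this learner to each label class gives, by the risk bound of~\cite{PG06},
an efficient classifier with nearly optimal negative log-likelihood.

\section{Conclusion}

When a probabilistic automaton is learned under the KL-divergence, sample
size and hypothesis size can be traded against each other. For
distinguishable targets, dividing the sample size by $t$ multiplies the
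number of states by about $t^{(k-1)/2}$. The exponentially large
hypothesis of~\cite{PG06} is thus unavoidable among finite automata,
although $k$ counters can replace it.

One range is left open. For $k\ge3$ we have shown that deterministic
hypotheses are as small as nondeterministic ones when
$m\ge T^{1/(k-1)}$, and that they are larger by a power of $T$ when
$m=T^\beta$ with $0<\beta<1/k$. We expect Theorem~\ref{updet} to be
optimal, so that the change occurs at $T^{1/(k-1)}$. Proving this seems to
require a version of the Leighton--Rivest bound for a machine that may use
unlimited memory during a small number of its steps.

\end{document}
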